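\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\mm}{\mu_{\min}}

\title{Smoothed Robustness of Persuasion\\ with Interacting Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender privately informs $n$ receivers, who then play an arbitrary finite game. We ask how precisely she must know their utilities. We assume that there are at least two states, that the sender selects the equilibrium, and that the game is \emph{smoothed}: each receiver's utility from each of his own actions in each state includes an independent shock with a bounded unimodal density. We show that, with high probability, every approximate Bayes correlated equilibrium is close to a strict one. For utilities in $[0,1]$, the margin of strictness does not depend on the underlying utilities, and for a fixed number of actions per receiver it is inverse-polynomial in $n$. A max-min or regret-minimizing sender who knows the utilities to this precision loses almost nothing, whatever her objective. In particular, robustness is generic. The conclusion can fail if the shocks do not depend on the state.
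\end{abstract}

\section{Introduction}

In Bayesian persuasion \citep{KG}, a sender commits to a rule for disclosing a state in order to influence a receiver. Many applications involve several receivers who care about each other's actions: depositors who may run, voters, firms, or drivers choosing routes. The sender's problem is then to choose the best Bayes correlated equilibrium (BCE) of the receivers' game \citep{BM,Taneva}. This is a linear program whose constraints are built from the receivers' exact utilities. No sender knows these exactly, so the critique of \citet{Wilson} applies: how much of the solution survives a small error?

\citet{GHS} answer this question for one receiver. They call a model \emph{continuous} if the sender's value changes little when the receiver's utilities change little. They call it \emph{robust} if the sender obtains nearly that value without knowing which change occurred. They prove that the two properties are equivalent and generic. They also point out two limits of this conclusion. First, the precision that the sender needs is not uniform across models. Second, a generic property may fail in the structured models that economists write down.

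With interacting receivers there is a further obstacle. A single receiver's indifference can usually be broken by moving his belief. In a game, the change that gives one receiver a strict incentive may remove the incentive of another, and indifference can be forced by equilibrium. The following example shows the obstacle and the way around it.

\begin{example}\label{ex:main}
An inspector (receiver 1) and a smuggler (receiver 2) each choose a border crossing, $a_1,a_2\in\{-1,1\}$. Their utilities are $a_1a_2$ and $-a_1a_2$. The state $\omega\in\{-1,1\}$ is uniform. The sender wants them to meet in state $1$ and to miss each other in state $-1$: she earns $1$ if $a_1a_2=\omega$ and $0$ otherwise.

She can earn $1$ by recommending a uniformly random $a_1$ together with $a_2=\omega a_1$. Neither receiver learns anything about the other's action, so both are willing to obey. Now subtract $\delta a_1a_2\omega$ from both utilities, for any $\delta>0$. Each receiver can guarantee zero by flipping a coin, and their utilities sum to $-2\delta a_1a_2\omega$. Hence $\E[a_1a_2\omega]\le0$ in every BCE, and the sender earns at most $1/2$. This discontinuity persists if each receiver is given a small random taste for one crossing (Proposition~\ref{prop:constant}).

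Suppose instead that the inspector has a small taste that depends on the state, so that his utility is $a_1a_2+\rho a_1\omega$ with $0<\rho<1$. Let the sender use her original policy with probability $1-\epsilon$. With probability $\epsilon$, she recommends $a_1=\omega$ and sends the smuggler to the other crossing with probability $1/2+\rho/4$. Each receiver now loses $\epsilon\rho$ by disobeying either recommendation. The sender earns at least $1-\epsilon$, and small errors in the utilities no longer matter.\hfill$\square$
\end{example}

Our main result is that state-dependent tastes have this effect in every finite game, at a uniform rate. Take any game with $n$ receivers, at most $m$ actions each, and at least two states. Add an independent shock to each receiver's utility from each of his own actions in each state. Suppose the shocks have unimodal densities bounded by $\phi$, and the resulting utilities lie in $[0,1]$. Theorem~\ref{thm:main} shows that, with probability at least $1-p$, a sender with any objective in $[0,1]$ loses at most $\epsilon$ if she knows the utilities to within
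\[
\epsilon\left(\frac{p\,\mm}{nm\phi\ln(e/\epsilon)}\right)^{O(m)},
\]
where $\mm$ is the smallest prior probability of a state. She needs only one policy, and obeying it is a strict equilibrium of every game that she considers possible.

The result speaks to both limits noted above. The bound is uniform over the underlying games. For fixed $m$ it is polynomial in $n$, although there are exponentially many action profiles and incentives may be passed along long chains of receivers. Moreover, the shocks leave the interaction between receivers untouched: a potential game, a game of strategic complements, or a network game remains one. The shocks are drawn once and become part of the game, and they may be small.

Section~\ref{sec:model} defines the model and reduces robustness to a property of the set of BCE (Proposition~\ref{prop:reduction}). Section~\ref{sec:main} states Theorem~\ref{thm:main} and gives the steps of its proof. The main step constructs a second random game, with the same distribution as the first, in which every plan of deviation is more attractive up to a controlled error (Proposition~\ref{prop:coupling}). Section~\ref{sec:generic} derives genericity (Corollary~\ref{cor:generic}). It also shows that state-independent shocks do not suffice, and that with two receivers continuity no longer implies robustness (Proposition~\ref{prop:gap}). Proofs are in the appendices.

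\subsection{Related literature}

For one receiver, \citet{LRS} prove that persuasion is generically robust to tie-breaking, and \citet{GHS} prove that this property is equivalent to continuity and to robustness. \citet{Gan} and \citet{LinChen} give quantitative guarantees for a single agent under the assumption of a positive inducibility gap. For congestion games with uncertain priors, \citet{HuFerguson} bound the sensitivity of the planner's value under Slater and rank conditions. As in much of this work, we obtain strict incentives by mixing the optimal policy with one that has slack. Our task is to prove that such a policy exists in an arbitrary smoothed game, and to bound its slack.

The closest result for games is due to \citet{DR}. They prove that, for generic utilities, every BCE is a limit of \emph{separated} BCE, in which recommendations that induce different beliefs have no common best reply. Separation allows indifference. Indeed, they note that with two or more players there can be an open set of games with no strict BCE. A neighborhood of matching pennies with a single state is such a set \citep[see also][]{Viossat}. Corollary~\ref{cor:generic} shows that there is no such set once there are two states. The effect resembles purification \citep{Harsanyi}, except that the private information that breaks the ties is supplied by the sender.

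Our proof reads the multipliers on the obedience constraints as a Markov chain on each receiver's actions, and tests them against stationary mixed actions. This idea is due to \citet{HS} and \citet{NM}, and underlies the dual reduction of \citet{Myerson}. We need a quantitative form of it in which one mixed profile serves all multipliers at once.

Finally, the model of an arbitrary instance followed by a random perturbation is that of \citet{ST}. The smoothed bounds on condition numbers of linear programs in \citet{DST} and \citet{BA} perturb the whole constraint matrix. They do not apply here, since our matrix has exponentially many columns and at most $nm|\Omega|$ random parameters.

\section{Model and Preliminaries}\label{sec:model}

The state space $\Omega$ is finite, with $|\Omega|\ge2$. The prior is $\mu_0$, and $\mm:=\min_\omega\mu_0(\omega)>0$. Receiver $i\in\{1,\dots,n\}$ has an action set $A_i$ with $2\le|A_i|\le m$, and $A:=\prod_iA_i$. His utility is $w_i:A\times\Omega\to\mathbb R$. We call $w=(w_i)_i$ a \emph{game} and use the sup norm on games. The sender's utility is $v:A\times\Omega\to[0,1]$.

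A \emph{signal policy} $\pi$ consists of a finite message set for each receiver and a map from states to distributions over message profiles. Each receiver observes his own message and then acts. Let $W(w,\pi)$ be the sender's expected utility in her preferred Bayes--Nash equilibrium, and let $\Opt(w):=\sup_\pi W(w,\pi)$.

An \emph{outcome} is a distribution $\sigma$ on $A\times\Omega$ whose marginal on $\Omega$ is $\mu_0$. Let $\Out$ be the set of outcomes, and let $\sigma_i$ be the marginal of $\sigma$ on $A_i$. For distinct $a_i,b\in A_i$, the \emph{slack} of recommendation $a_i$ against deviation $b$ is
\[
S^w_{i,a_i,b}(\sigma):=\sum_{a_{-i},\omega}\sigma(a_i,a_{-i},\omega)\bigl[w_i(a_i,a_{-i},\omega)-w_i(b,a_{-i},\omega)\bigr].
\]
An outcome is a \emph{BCE} if all its slacks are nonnegative. The equilibrium outcomes of signal policies are exactly the BCE, and each BCE is induced by the direct policy that recommends its actions \citep{BM}. Thus $\Opt(w)$ is the maximum of $\E_\sigma v$ over the BCE of $w$.

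For $\delta>0$, an outcome is a \emph{$\delta$-strict BCE} if $S^w_{i,a_i,b}(\sigma)\ge\delta\sigma_i(a_i)$ for all $i$ and $a_i\ne b$. It is a \emph{$\delta$-approximate BCE} if $S^w_{i,a_i,b}(\sigma)\ge-\delta\sigma_i(a_i)$ for all $i$ and $a_i\neq b$. Both margins are conditional on the recommendation, however rare it is. A BCE is \emph{strict} if it is $\delta$-strict for some $\delta>0$.

\begin{definition}
A game is \textbf{$(\epsilon,\delta)$-stable} if every $\delta$-approximate BCE is within total variation distance $\epsilon$ of a $\delta$-strict BCE.
\end{definition}

\begin{definition}
A \textbf{$\phi$-smoothed game} is a random game
\[
w_i(a,\omega)=u_i(a,\omega)+c_i(a_i,\omega),
\]
where $u$ is an arbitrary fixed game and the shocks $c_i(a_i,\omega)$ are independent, each with a unimodal density bounded by $\phi$. We normalize so that $w$ takes values in $[0,1]$ for all shocks in the support. In particular, $\phi\ge1$.
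\end{definition}

For example, $u$ may take values in $[0,1-\rho]$ and the shocks may be uniform on $[0,\rho]$, with $\phi=1/\rho$.

\subsection{Robustness}

We adapt the notions of \citet{GHS}. Suppose the sender knows only that the game lies in a set $\Theta$. The \emph{worst-case utility} of a policy $\pi$ is $\inf_{\tilde w\in\Theta}W(\tilde w,\pi)$, and its \emph{worst-case regret} is $\sup_{\tilde w\in\Theta}[\Opt(\tilde w)-W(\tilde w,\pi)]$. To avoid questions of existence, we allow policies that are nearly optimal for these criteria.

\begin{definition}
The model $(w,v)$ is \textbf{continuous} if $\Opt$ is continuous at $w$. It is \textbf{MM-robust} (respectively, \textbf{RM-robust}) if for every $\epsilon>0$ there is $\delta>0$ with the following property. For every $\Theta\ni w$ contained in the $\delta$-ball around $w$, every policy $\pi$ whose worst-case utility (respectively, worst-case regret) is within $\delta$ of the best possible satisfies $\sup_{\tilde w\in\Theta}|W(\tilde w,\pi)-\Opt(w)|<\epsilon$.
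\end{definition}

Stability gives quantitative forms of all three properties, for all objectives at once.

\begin{proposition}\label{prop:reduction}
Let $w$ be $(\epsilon,\delta)$-stable, and let $v$ be any sender utility.
\begin{enumerate}
\item There is a direct policy $\pi^*$ such that, whenever $\|\tilde w-w\|<\delta/2$, obeying $\pi^*$ is a strict equilibrium under $\tilde w$ and
\[
\Opt(w)-\epsilon\le W(\tilde w,\pi^*)\le\Opt(\tilde w)\le\Opt(w)+\epsilon.
\]
The obedient equilibrium itself yields at least $\Opt(w)-\epsilon$.
\item For every nonempty set $\Theta$ of such games, every policy whose worst-case utility or worst-case regret is within $\epsilon$ of the best possible yields within $4\epsilon$ of $\Opt(w)$ at every game in $\Theta$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:model}.

\begin{remark}
The policy $\pi^*$ does not need the receivers to know each other's utilities either. Let utilities depend on private types, while always staying at distance less than $\delta/2$ from $w$. Let each type hold arbitrary beliefs about the other types, while agreeing with the sender on the distribution of the state and the messages. If all other receivers obey, the same calculation makes obedience the unique best reply of every type.
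\end{remark}

\section{Smoothed Games Are Uniformly Robust}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $w$ be a $\phi$-smoothed game with $n$ receivers, at most $m$ actions each, and at least two states. For $\epsilon,p\in(0,1)$, set
\[
Z:=\frac{100\,nm\phi\ln(e/\epsilon)}{p\,\mm},\qquad\delta:=\epsilon Z^{-30m}.
\]
With probability at least $1-p$, the game $w$ is $(\epsilon,\delta)$-stable.\footnote{The set of $(\epsilon,\delta)$-stable games is semialgebraic, and hence measurable.} On this event, the conclusions of Proposition~\ref{prop:reduction} hold for all sender utilities simultaneously.
\end{theorem}

We fix the data of the theorem for the rest of this section. The proofs of the steps below are in Appendix~\ref{app:main}. They use the constants
\begin{gather*}
\kappa:=e^{-Z^3},\qquad g:=Z^{-6},\qquad h:=Z^{-13},\qquad\eta:=Z^{-17m-5},\\
t:=\eta Z^{-3},\qquad s:=tg^2=Z^{-17m-20},\qquad\gamma:=s/Z,
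\end{gather*}
which we have not optimized. Since $m\ge2$ and $2\le|\Omega|\le1/\mm$,
\begin{equation}\label{eq:size}
nm\phi|\Omega|\le\frac{nm\phi}{\mm}\le\frac{pZ}{100},\qquad nm\le\frac{pZ}{200},\qquad\delta\le\frac{\epsilon\gamma}{Z}.
\end{equation}

\subsection{Deviation Plans}

A \emph{deviation plan} $\beta$ assigns a number $\beta_i(a_i,b)\ge0$ to every $i$ and $a_i\ne b$. We think of it as the rate at which receiver $i$ switches from $a_i$ to $b$. Write
\[
r_i(a_i):=\sum_{b\ne a_i}\beta_i(a_i,b),\quad r(a):=\sum_ir_i(a_i),\quad|\beta_i|:=\sum_{a_i}r_i(a_i),\quad|\beta|:=\sum_i|\beta_i|.
\]
Let $Q_i$ be the matrix with off-diagonal entries $\beta_i(a_i,b)$ and diagonal entries $-r_i(a_i)$. For a function $f$ on $A_i$, we have $(Q_if)(a_i)=\sum_{b\ne a_i}\beta_i(a_i,b)[f(b)-f(a_i)]$. For a mixed action $x_i$, the row vector $x_iQ_i$ lists the net flow into each action.

The receivers' total \emph{gain} from the plan is
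\[
G^w_\beta(a,\omega):=\sum_i\sum_{b\ne a_i}\beta_i(a_i,b)\bigl[w_i(b,a_{-i},\omega)-w_i(a,\omega)\bigr].
\]
Adding $f(a_i)$ to $w_i$ in some state adds $(Q_if)(a_i)$ to the gain in that state. For every outcome $\sigma$,
\begin{equation}\label{eq:identity}
\sum_{i,\,a_i\ne b}\beta_i(a_i,b)\,S^w_{i,a_i,b}(\sigma)=-\E_\sigma G^w_\beta.
\end{equation}
Let $L^w_\omega(\beta):=-\min_aG^w_\beta(a,\omega)$ be the plan's largest loss in state $\omega$. It is nonnegative, because the expected gain is at most zero under a Nash equilibrium of the game $w(\cdot,\omega)$. Finally, let
\begin{equation}\label{eq:N}
N^w(\beta):=\sum_\omega\mu_0(\omega)L^w_\omega(\beta)+\kappa|\beta|=\max_{\sigma\in\Out}\bigl[-\E_\sigma G^w_\beta\bigr]+\kappa|\beta|.
\end{equation}

By \eqref{eq:identity}, a plan with high rates and small losses prevents the sender from creating slack. Our first step shows that one equilibrium of one state's game is nearly stationary for all such plans.

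\begin{lemma}\label{lem:stationary}
Fix a state $\omega'$, and let $x$ be the lexicographically first Nash equilibrium of $w(\cdot,\omega')$. With probability at least $1-Z^{-4}/|\Omega|$, for every plan $\beta$ and every receiver $j$,
\[
\|x_jQ_j\|_1\le4h\,\E_{x_j}r_j+2\kappa|\beta_j|+\frac m\eta L^w_{\omega'}(\beta).
\]
\end{lemma}

The equilibrium may depend on the shocks in a very irregular way, and the proof assumes no regularity. It varies one shock at a time and follows the mixed action of one receiver only. This is why the final bound is polynomial in $n$.

\subsection{Making All Deviations More Attractive}

We now use a second state $\omega$. Let $U_i$ list receiver $i$'s utilities against $x_{-i}$ in that state. Since the other receivers' mixed actions are nearly stationary, their terms in the gain nearly average out. A plan with small losses therefore cannot decrease $U_i$ by much, on average, from any action. The shocks in state $\omega$ are independent of $x$, so the values of $U_i$ are well separated. By strict convexity, such a plan must then increase $U_i^2$ in proportion to its rate.

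\begin{lemma}\label{lem:square}
Fix states $\omega\ne\omega'$. Let $x$ be as in Lemma~\ref{lem:stationary}, and let $U_i(a_i):=w_i(a_i,x_{-i},\omega)$. With probability at least $1-2Z^{-4}/|\Omega|$, for every plan $\beta$ and every $a\in A$,
\[
\sum_i(Q_iU_i^2)(a_i)\ge g^2r(a)-\frac{4n^2m}{\eta}\Bigl(L^w_\omega(\beta)+L^w_{\omega'}(\beta)+\kappa|\beta|\Bigr).
\]
\end{lemma}

Adding $tU_i^2$ to the shocks in state $\omega$ thus favors all plans at once, up to the error term. It also barely changes the distribution of the shocks, because $x$ stays fixed. Doing this in each state in turn gives the following.

\begin{proposition}[Coupling]\label{prop:coupling}
On an extension of the probability space, there is a random game $w'$ with the same distribution as $w$ such that, with probability at least $1-3Z^{-4}$,
\begin{equation}\label{eq:coupling}
G^{w'}_\beta(a,\omega)\ge G^w_\beta(a,\omega)+s\,r(a)-N^w(\beta)/Z\qquad\text{for all }\beta,a,\omega.
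\end{equation}
\end{proposition}

\subsection{From the Coupling to Strict Obedience}

Roughly, \eqref{eq:coupling} says that obedience is harder to obtain in $w'$ than in $w$, by a margin $s$. The two games have the same distribution, so this margin can rarely matter. To make this precise, we track how often each action can be recommended. For $z\ge0$, let
\begin{align*}
P_z(w)&:=\bigl\{\sigma\in\Out:S^w_{i,a_i,b}(\sigma)\ge-z\sigma_i(a_i)-\kappa\text{ for all }i\text{ and }a_i\ne b\bigr\},\\
q^z_{i,a_i}(w)&:=\max_{\sigma\in P_z(w)}\sigma_i(a_i).
\end{align*}
Mixing a BCE with weight $\kappa$ on any outcome gives a point of $P_0(w)$. Hence
\begin{equation}\label{eq:range}
\kappa\le q^0_{i,a_i}(w)\le q^s_{i,a_i}(w)\le1.
\end{equation}
The tolerance $\kappa$ thus keeps the logarithms of these probabilities in a polynomial range.

\begin{proposition}[An Outcome with Slack]\label{prop:slack}
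With probability at least $1-p$, there is an outcome $\sigma^\circ$ such that
\begin{equation}\label{eq:slack}
S^w_{i,a_i,b}(\sigma^\circ)\ge\gamma\,q^s_{i,a_i}(w)-\kappa\qquad\text{for all }i\text{ and }a_i\ne b.
\end{equation}
\end{proposition}

Up to $\kappa$, the slack of each recommendation is proportional to the largest probability it can have. Mixing in a little of $\sigma^\circ$ therefore repairs any $\delta$-approximate BCE, except at extremely rare recommendations. We delete those at a gap in the sizes of the numbers $q^s_{i,a_i}(w)$, so that the deletion does not upset the remaining incentives.

\begin{lemma}\label{lem:prune}
If a realization $w$ has an outcome satisfying \eqref{eq:slack}, then it is $(\epsilon,\delta)$-stable.
\end{lemma}

Proposition~\ref{prop:slack} and Lemma~\ref{lem:prune} together prove Theorem~\ref{thm:main}.

\section{Genericity and Non-Robustness}\label{sec:generic}

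Letting $p$ tend to zero yields a genericity result. The proofs for this section are in Appendix~\ref{app:generic}.

\begin{corollary}\label{cor:generic}
Let $u$ be any finite game with at least two states. For Lebesgue-almost every vector $c=(c_i(a_i,\omega))$, the strict BCE of $u+c$ are dense in its set of BCE, and $(u+c,v)$ is continuous, MM-robust and RM-robust for every $v$. Consequently, the same holds for Lebesgue-almost every game.
\end{corollary}

Robustness is thus generic within every class of games that is closed under adding state-dependent costs of one's own actions. The dependence on the state cannot be dropped.

\begin{proposition}\label{prop:constant}
In Example~\ref{ex:main}, let $w_1=a_1a_2+c_1a_1$ and $w_2=-a_1a_2+c_2a_2$. For all constants $c_1,c_2\in[-1/4,1/4]$, we have $\Opt(w)\ge31/32$, while arbitrarily close games have value at most $5/8$. The model is therefore neither continuous nor robust under either criterion.
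\end{proposition}

The function $\Opt$ is semialgebraic, so it is continuous at almost every game. For one receiver, the equivalence of \citet{GHS} turns this into generic robustness. That route is closed when receivers interact.

\begin{proposition}\label{prop:gap}
There is a model $(w,v)$ with two receivers and two states in which $\Opt=1$ on a neighborhood of $w$, yet every neighborhood of $w$ contains two games such that each policy yields at most $1/2$ in one of them. This model is continuous, but neither MM-robust nor RM-robust.
\end{proposition}

\subsection{Two Caveats}

First, the exponent in Theorem~\ref{thm:main} grows with the number of actions. This comes from a counting step in the proof of Lemma~\ref{lem:stationary}, and we do not know whether a bound polynomial in both $n$ and $m$ holds. Some polynomial dependence on $n$, $\phi$ and $p$ is unavoidable.

\begin{proposition}\label{prop:lower}
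Take two equally likely states, two actions per receiver, $u=0$, and shocks uniform on $[0,1/\phi]$. Let $\epsilon,p<1/2$. If $w$ is $(\epsilon,\delta)$-stable with probability at least $1-p$, then $\delta\le8p/(n\phi)$.
\end{proposition}

Second, our guarantee concerns one equilibrium and uniformly small errors. No receiver is indifferent in the obedient equilibrium, so tie-breaking plays no role in it. Other equilibria may still exist, and excluding them is a different design problem \citep{MOT}. We also make no claim about large errors in the utilities that occur with small probability, as in \citet{KM}.

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
If $\|\tilde w-w\|<\delta/2$ and $\sigma_i(a_i)>0$, then
\[
|S^{\tilde w}_{i,a_i,b}(\sigma)-S^w_{i,a_i,b}(\sigma)|<\delta\sigma_i(a_i).
\]
So a $\delta$-strict BCE of $w$ is a strict BCE of $\tilde w$, and a BCE of $\tilde w$ is a $\delta$-approximate BCE of $w$. Let $\pi^*$ recommend a $\delta$-strict BCE of $w$ that is within $\epsilon$ of an optimal BCE of $w$. Since $0\le v\le1$, obedience yields at least $\Opt(w)-\epsilon$. By stability, an optimal BCE of $\tilde w$ is within $\epsilon$ of a BCE of $w$, so $\Opt(\tilde w)\le\Opt(w)+\epsilon$. This proves the first part.

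On $\Theta$, the policy $\pi^*$ has worst-case utility at least $\Opt(w)-\epsilon$ and worst-case regret at most $2\epsilon$. A policy as in the second part therefore has worst-case utility at least $\Opt(w)-2\epsilon$, or worst-case regret at most $3\epsilon$. In both cases its utility at each $\tilde w\in\Theta$ lies between $\Opt(w)-4\epsilon$ and $\Opt(w)+\epsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
The equilibrium $x$ is a semialgebraic, hence Borel, function of the shocks in state $\omega'$. Cover $[0,1]$ by $[0,\kappa]$ and the intervals $(\kappa e^{lh},\kappa e^{(l+1)h}]$ for $0\le l<\lceil Z^{16}\rceil$. There are at most $Z^{17}$ intervals. Two mixed actions of a receiver are in the same \emph{cell} if, for each action, their probabilities lie in the same interval. There are at most $Z^{17m}$ cells. If $x_j$ and $y_j$ share a cell, then
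\begin{equation}\label{eq:cell}
|y_j(a_j)-x_j(a_j)|\le2h\,x_j(a_j)+\kappa\qquad\text{for all }a_j.
\end{equation}

Fix $j$ and $d\in A_j$, and fix all shocks except $z:=c_j(d,\omega')$. Partition the bounded support of $z$ according to the cell of $x_j$. Call $z$ \emph{exceptional} if it is within $\eta$ of the infimum or the supremum of its part. The exceptional values lie in at most $2Z^{17m}$ intervals of length $\eta$. These have total probability at most $2\phi Z^{-5}$.

Let $z$ be non-exceptional, with game $w$ and equilibrium $x$. Its part contains a point $z+\Delta$ with $\Delta>\eta$, and another with $\Delta<-\eta$. Take either point, and let $y$ be the selected equilibrium there. For any plan $\beta$, the gain at that point is $G^w_\beta(a,\omega')+\Delta Q_j(a_j,d)$, and its expectation under $y$ is at most zero. Since $G^w_\beta(\cdot,\omega')\ge-L^w_{\omega'}(\beta)$,
\[
\Delta\cdot(y_jQ_j)(d)\le L^w_{\omega'}(\beta).
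\]
Thus $(y_jQ_j)(d)\le L^w_{\omega'}(\beta)/\eta$ at the first point, and $(y_jQ_j)(d)\ge-L^w_{\omega'}(\beta)/\eta$ at the second. Applying \eqref{eq:cell} at both points gives
\begin{equation}\label{eq:column}
|(x_jQ_j)(d)|\le\frac{L^w_{\omega'}(\beta)}\eta+\sum_{a_j}\bigl(2h\,x_j(a_j)+\kappa\bigr)|Q_j(a_j,d)|\qquad\text{for all }\beta.
\end{equation}

By continuity it is enough to check \eqref{eq:column} for rational $\beta$, so its failure is a Borel event. By Fubini's theorem, this event has probability at most $2\phi Z^{-5}$. The union over $j$ and $d$ has probability at most $2nm\phi Z^{-5}\le Z^{-4}/|\Omega|$, by \eqref{eq:size}. Outside it, sum \eqref{eq:column} over $d$ and use $\sum_d|Q_j(a_j,d)|=2r_j(a_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Condition on the shocks in state $\omega'$, which determine $x$. Then $U_i(a_i)$ is a constant plus $c_i(a_i,\omega)$. For $a_i\ne b$, the probability that $|U_i(a_i)-U_i(b)|<g$ is therefore at most $2\phi g$. The union over all receivers and pairs has probability at most $nm^2\phi g\le Z^{-4}/|\Omega|$. Assume from now on that all these differences are at least $g$, and that the conclusion of Lemma~\ref{lem:stationary} holds.

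Fix $\beta$, write $L_\omega$ and $L_{\omega'}$ for its losses in $w$, and put
\[
B:=L_\omega+\sum_j\|x_jQ_j\|_1.
\]
Fix $i$ and $a_i$. Average the inequality $G^w_\beta(a,\omega)\ge-L_\omega$ over $a_{-i}$ drawn from the product distribution $x_{-i}$. Receiver $i$'s term becomes $(Q_iU_i)(a_i)$. For $j\ne i$, receiver $j$'s term becomes the inner product of $x_jQ_j$ with a vector of expected utilities in $[0,1]$, so it is at most $\|x_jQ_j\|_1$. Hence $(Q_iU_i)(a_i)\ge-B$. Since $0\le U_i\le1$,
\begin{align}
(Q_iU_i^2)(a_i)&=\sum_{b\ne a_i}\beta_i(a_i,b)\bigl(U_i(b)-U_i(a_i)\bigr)^2+2U_i(a_i)(Q_iU_i)(a_i)\notag\\
&\ge g^2r_i(a_i)-2B.\label{eq:square}
\end{align}

It remains to bound $B$. The average of the left side of \eqref{eq:square} under $x_i$ is at most $\|x_iQ_i\|_1\le B$. So $\E_{x_i}r_i\le3B/g^2$ for every $i$. Substituting this into Lemma~\ref{lem:stationary},
\[
B\le L_\omega+\frac{12nh}{g^2}B+2\kappa|\beta|+\frac{nm}\eta L_{\omega'}.
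\]
Here $12nh/g^2=12n/Z\le1/2$ and $nm/\eta\ge2$. It follows that
\[
B\le\frac{2nm}\eta\bigl(L_\omega+L_{\omega'}+\kappa|\beta|\bigr).
\]
Summing \eqref{eq:square} over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
We first consider one shock $z$, with density $f$. Let $T(z):=z+t\psi(z)$, where $\psi:\mathbb R\to[0,1]$ is nondecreasing and $2$-Lipschitz. Since $f$ is unimodal, its variation on $\mathbb R$ is at most $2\phi$. Since $0\le T(z)-z\le t$, this gives $\int|f(z)-f(T(z))|\,dz\le2\phi t$. Also $1\le T'\le1+2t$ almost everywhere, so $\int f(T(z))\,dz\le1$. The total variation distance between the distributions of $z$ and $T(z)$ is therefore
\begin{equation}\label{eq:tv}
\frac12\int\bigl|f(z)-f(T(z))T'(z)\bigr|\,dz\le\phi t+t\le2\phi t.
\end{equation}

List the states as $\omega_1,\dots,\omega_k$. We construct games $w^0=w,w^1,\dots,w^k$, each distributed as $w$. At step $l$, fix a state $\omega'\ne\omega_l$, and define $x$ and $U_i$ from $w^{l-1}$ as in Lemma~\ref{lem:square}, with $\omega=\omega_l$. Obtain $\hat w^l$ from $w^{l-1}$ by adding $tU_i(a_i)^2$ to each shock $c_i(a_i,\omega_l)$.

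Conditional on the shocks in the other states, $x$ is fixed. Each shock in state $\omega_l$ is then transformed separately by a map $T$ as above, where $\psi(z)$ is the square of $u_i(a_i,x_{-i},\omega_l)+z$ after truncation to $[0,1]$. By \eqref{eq:tv}, the distributions of $\hat w^l$ and $w$ are within total variation distance $2nm\phi t\le Z^{-4}/k$. By maximal coupling, we can choose $w^l$ distributed as $w$ with $\Pr(w^l\ne\hat w^l)\le Z^{-4}/k$.

With probability at least $1-3Z^{-4}$, at every step $w^l=\hat w^l$ and the conclusion of Lemma~\ref{lem:square} holds for $w^{l-1}$. Assume this, fix $\beta$, and write $N:=N^w(\beta)$. The game $w^l$ agrees with $w$ in the states after $\omega_l$. We show by induction that it satisfies \eqref{eq:coupling}, in place of $w'$, in the states $\omega_1,\dots,\omega_l$.

By the induction hypothesis and \eqref{eq:N}, the loss of $\beta$ in $w^{l-1}$ is at most $N/\mm+N/Z$ in every state. As $\kappa|\beta|\le N$ and $1/\mm\ge2$,
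\[
L^{w^{l-1}}_{\omega_l}(\beta)+L^{w^{l-1}}_{\omega'}(\beta)+\kappa|\beta|\le3N/\mm.
\]
Step $l$ changes the gain only in state $\omega_l$. By Lemma~\ref{lem:square} and \eqref{eq:size}, the change there is
\[
t\sum_i(Q_iU_i^2)(a_i)\ge tg^2r(a)-\frac{12n^2m}{\mm Z^3}N\ge s\,r(a)-\frac NZ.
\]
This completes the induction. Take $w':=w^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
Let $w'$ be given by Proposition~\ref{prop:coupling}, and let $F$ be the event that \eqref{eq:coupling} holds. For $\sigma'\in P_z(w')$ and any plan $\beta$, identity \eqref{eq:identity} gives $\E_{\sigma'}G^{w'}_\beta\le z\,\E_{\sigma'}r+\kappa|\beta|$. On $F$, it follows that
\begin{equation}\label{eq:compare}
\E_{\sigma'}G^w_\beta+(s-z)\E_{\sigma'}r\le\kappa|\beta|+N^w(\beta)/Z.
\end{equation}
In the first two steps we fix $(i,a_i)$ and omit it from $q$.

\emph{Step 1: on $F$, we have $q^s(w')\le(1+1/Z)q^0(w)$.} The program defining $q^0(w)$ is feasible and bounded. By linear programming duality and \eqref{eq:identity}, there is a plan $\beta$ with
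\[
q^0(w)=\max_{\sigma\in\Out}\bigl[\sigma_i(a_i)-\E_\sigma G^w_\beta+\kappa|\beta|\bigr].
\]
Since $\sigma_i(a_i)\ge0$, \eqref{eq:N} gives $N^w(\beta)\le q^0(w)$. For $\sigma'\in P_s(w')$, evaluate the bracket at $\sigma'$ and use \eqref{eq:compare} with $z=s$:
\[
\sigma'_i(a_i)\le q^0(w)+\E_{\sigma'}G^w_\beta-\kappa|\beta|\le(1+1/Z)q^0(w).
\]

\emph{Step 2: $q^s(w)\le e\,q^0(w')$ with probability at least $1-8/Z$.} Let
\[
D:=\ln q^s(w)-\ln q^0(w'),\qquad D':=\ln q^s(w')-\ln q^0(w).
\]
Since $w$ and $w'$ have the same distribution, $\E D=\E D'$. By \eqref{eq:range}, $D+D'\ge0$ and $|D|,|D'|\le Z^3$. By Step 1, $D'\le1/Z$ on $F$. So the positive part $D'_+$ satisfies
\[
\E D'_+\le1/Z+Z^3\cdot3Z^{-4}=4/Z.
\]
The variable $D+D'_+$ is thus nonnegative with mean at most $8/Z$. Markov's inequality gives $\Pr(D>1)\le8/Z$.

\emph{Step 3: construction of $\sigma^\circ$.} Assume that $F$ holds and that the inequality of Step 2 holds for every $(i,a_i)$. By \eqref{eq:size}, this fails with probability at most $3Z^{-4}+8nm/Z\le p$. Let $\beta$ be any plan. For $\sigma'\in P_0(w')$, \eqref{eq:compare} and \eqref{eq:N} give
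\[
s\,r_i(a_i)\sigma'_i(a_i)\le s\,\E_{\sigma'}r\le2N^w(\beta).
\]
Maximize over $\sigma'$, apply Step 2, and sum over $(i,a_i)$. Since $\gamma\le s/(2enm)$, we obtain
\[
\gamma\sum_{i,a_i}r_i(a_i)\,q^s_{i,a_i}(w)\le N^w(\beta).
\]
By \eqref{eq:identity} and \eqref{eq:N}, this says that
\[
\max_{\sigma\in\Out}\sum_{i,\,a_i\ne b}\beta_i(a_i,b)\bigl[S^w_{i,a_i,b}(\sigma)+\kappa-\gamma q^s_{i,a_i}(w)\bigr]\ge0.
\]
Apply the minimax theorem to $\Out$ and the simplex of plans with $|\beta|=1$. It gives one outcome $\sigma^\circ$ at which every bracket is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Write $q_{i,a_i}:=q^s_{i,a_i}(w)$. Let $\sigma$ be a $\delta$-approximate BCE, and let $\tau:=(1-\epsilon/2)\sigma+(\epsilon/2)\sigma^\circ$. Since $\delta\le s$, both $\sigma$ and $\sigma^\circ$ lie in $P_s(w)$. Using $\epsilon\gamma\ge Z\delta$, we get
\begin{equation}\label{eq:tau}
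\tau_i(a_i)\le q_{i,a_i},\qquad S^w_{i,a_i,b}(\tau)\ge(Z/2-1)\,\delta q_{i,a_i}-\kappa.
\end{equation}

There are at most $nm$ numbers $q_{i,a_i}$. Hence one of the intervals $[\delta^{l+1},\delta^l)$, for $l=0,\dots,nm$, contains none of them. Write this interval as $[\delta\lambda,\lambda)$. We have $\kappa\le\delta^{nm+1}\le\delta\lambda$, because
\[
(nm+1)\ln(1/\delta)\le2nm\ln(1/\epsilon)+60nm^2\ln Z\le Z^3.
\]
Call $a_i$ \emph{rare} if $q_{i,a_i}<\delta\lambda$. Every other action has $q_{i,a_i}\ge\lambda$.

Under $\tau$, the probability that some receiver takes a rare action is at most $nm\delta\lambda<\mm$. In each state, condition on the event that nobody does, and keep the marginal $\mu_0$. The result is an outcome $\tau'$ with $\|\tau'-\tau\|_1\le2nm\delta\lambda$. Utility differences lie in $[-1,1]$, so every slack and every marginal probability changes by at most this amount. If $a_i$ is not rare, \eqref{eq:tau} gives $\tau'_i(a_i)\le2q_{i,a_i}$ and
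\[
S^w_{i,a_i,b}(\tau')\ge(Z/2-2-2nm)\,\delta q_{i,a_i}\ge2\delta q_{i,a_i}\ge\delta\tau'_i(a_i).
\]
Rare actions have probability zero under $\tau'$, so $\tau'$ is a $\delta$-strict BCE. Its total variation distance from $\sigma$ is at most $\epsilon/2+nm\delta\le\epsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:generic}}\label{app:generic}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Draw $c$ uniformly from a cube. After a positive affine change of units, $u+c$ is a $\phi$-smoothed game for some $\phi$. Fix $\epsilon$ and let $p\to0$ in Theorem~\ref{thm:main}. Almost surely, $u+c$ is $(\epsilon,\delta)$-stable for some $\delta>0$. Taking countably many cubes and $\epsilon=1/2,1/3,\dots$, we find that for almost every $c$ this holds for every $\epsilon$. Density of strict BCE follows from the definition of stability. Continuity and robustness follow from Proposition~\ref{prop:reduction}. The vectors $c$ form a linear subspace of the space of games, so the last claim follows from Fubini's theorem.
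\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Let $a_1$ and $a_2$ be independent, with means $c_2$ and $-c_1$. Both receivers are then indifferent. Their utilities do not depend on the state, so every coupling of $(a_1,a_2)$ with $\omega$ is a BCE. Since $\E[a_1a_2]=-c_1c_2$, some coupling has $a_1a_2=\omega$ with probability $1-|c_1c_2|/2\ge31/32$.

Now subtract $\delta a_1a_2\omega$ from both utilities, for any $\delta>0$. Receiver $i$'s utility becomes $a_iD_i$, where
\[
D_1=a_2+c_1-\delta a_2\omega,\qquad D_2=-a_1+c_2-\delta a_1\omega.
\]
In a BCE, $a_i\E[D_i\mid a_i]\ge0$. The factor $a_1-c_2$ has the sign of $a_1$, and $a_2+c_1$ has the sign of $a_2$. Hence
\[
0\le\E\bigl[(a_1-c_2)D_1+(a_2+c_1)D_2\bigr]=-\delta\,\E\bigl[\omega(2a_1a_2-c_2a_2+c_1a_1)\bigr].
\]
So $\E[a_1a_2\omega]\le1/4$, and the sender's utility $(1+\E[a_1a_2\omega])/2$ is at most $5/8$.
\end{proof}

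\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\omega\in\{-1,1\}$ be uniform, $A_1=\{0,1\}$ and $A_2=\{-2,-1,0,1,2\}$. Let
\[
w_1=0,\qquad w_2=a_2\omega-\frac{1+2a_1}{5}|a_2|-\frac15\mathbf 1_{|a_2|=2},\qquad v=\mathbf 1_{|a_2|=1}.
\]
Suppose receiver 1 plays action $1$ with probability $y$, independently of everything else, and put $k_y:=(1+2y)/5$. Let $z$ be receiver 2's posterior mean of $\omega$. An action with $|a_2|=1$ is a best reply exactly when $|z|\in[k_y,k_y+1/5]$. At $|z|=k_y+1/10$, the action $\operatorname{sign}(z)$ is better than every other action by at least $1/10$.

Let $\sigma^y$ be the outcome in which receiver 1 mixes in this way, $z=\pm(k_y+1/10)$ with equal probabilities, and $a_2=\operatorname{sign}(z)$. It gives the sender $1$. Take any $\tilde w$ with $\|\tilde w-w\|<1/20$. Receiver 2 is willing to obey $\sigma^y$ for every $y$. Receiver 1's expected gain from action $1$ over action $0$ is a continuous function $f(y)$. Either $f(0)\le0$, or $f(1)\ge0$, or $f$ has a zero. In each case the corresponding $\sigma^y$ is a BCE of $\tilde w$, so $\Opt(\tilde w)=1$.

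Let $w^0$ and $w^1$ give receiver 1 an arbitrarily small bonus for action $0$ and action $1$, respectively. That action is then strictly dominant. Any policy $\pi$ induces the same distribution of $z$ in both games, and
\[
W(w^0,\pi)\le\Pr\bigl(|z|\in[1/5,2/5]\bigr),\qquad W(w^1,\pi)\le\Pr\bigl(|z|\in[3/5,4/5]\bigr).
\]
These sum to at most $1$. Both forms of robustness therefore fail with $\Theta=\{w,w^0,w^1\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If $\delta>1/\phi$, there is no $\delta$-strict BCE, so assume $\delta\le1/\phi$. Label the actions $0$ and $1$, and let $d_i(\omega):=c_i(1,\omega)-c_i(0,\omega)$. The event that $d_i(\omega_1)\in[0,\delta)$ and $d_i(\omega_2)<0$ has probability $(\phi\delta-\phi^2\delta^2/2)/2\ge\phi\delta/4$. On this event, full revelation gives a BCE in which receiver $i$ plays $1$ with probability $1/2$, while no $\delta$-strict BCE recommends that action to him. The game is then not $(\epsilon,\delta)$-stable. These events are independent across receivers, so $1-p\le e^{-n\phi\delta/4}$. Hence $n\phi\delta/4\le-\ln(1-p)\le2p$.
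\end{proof}

\end{document}
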